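\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CE}{\mathit{CE}}

\title{First Stoppers: Short Proofs for the Click Efficiency Ranking\\ and its Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a user who scans a list from the top, with click and abandonment probabilities that depend only on the entity being viewed. Balakrishnan and Kambhampati showed that, when all entities are displayed, sorting by \emph{Click Efficiency} (CE) maximizes expected utility. They also showed that the associated auction has a socially optimal pure Nash equilibrium with the revenue of VCG. We prove both results by drawing in advance the set of entities at which the user would stop. The ranking theorem then takes three sentences, by an argument already known in optimal stopping. Our main contribution is the proof of the equilibrium theorem, for positive click probabilities, nonnegative values, and ties broken in the efficient order. Each weighted equilibrium bid is an expected maximum over the stopping set, and one chain of inequalities rules out all deviations. This replaces three inductions and a separately treated case. The two revenue comparisons with VCG follow in a few more lines.
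\end{abstract}

\section{Introduction}

A search engine that places an ad or a document high in a list gains a chance of a click, and risks losing the user before the remaining entities are seen. Balakrishnan and Kambhampati~\cite{BK11} balance these effects with the Click Efficiency of an entity: its utility times its click probability, divided by the probability that browsing ends there. For lists that display every entity, their central results are:
\begin{enumerate}
\item \textbf{Optimal Ranking:} Sorting by CE maximizes expected utility \cite[Theorem 1]{BK11}. The proof compares the two orders of an adjacent pair.
\item \textbf{Nash Equilibrium:} With second price based payments, an explicit bid vector is a pure Nash equilibrium. It is socially optimal, and optimal for the search engine at the resulting prices \cite[Theorem 3]{BK11}. The proof uses the first result, an induction to order the bids, an induction for downward moves, a calculation for a move up by one position, and an induction for longer upward moves.
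\end{enumerate}

We derive both from one description of the user. Before the list is ordered, toss a coin for each entity to decide whether the user would stop there, and call the selected entities \emph{stoppers}. A ranking now does only one thing: it decides which stopper comes first. The CE ranking puts the best stopper first for every outcome of the coins.

\textbf{Ad Ranking: }The same coins turn the auction into a single item auction among the stoppers. At the equilibrium, an advertiser earns exactly the expected profit of truthful bidding in a second price auction for that item. No other position can give more. The argument never asks whether the advertiser moves up or down, or how far.

The contributions are:
\begin{enumerate}
\item A proof of the ranking theorem, for arbitrary real utilities, with no exchanges and no induction.
\item A proof of the equilibrium theorem with one recursion and one bound on all deviations. It assumes positive click probabilities, nonnegative values, and the tie order implicit in~\cite{BK11}.
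\item A common proof, in the same auction model, of revenue dominance over VCG and revenue equivalence at the equilibrium \cite[Theorems 4 and 5]{BK11}.
\end{enumerate}
The theorems are those of~\cite{BK11}. The first proof is simpler than the exchange argument, but it transfers a known argument from optimal stopping~\cite{ASZ20} and is no simpler than that argument. The second and third proofs are, to our knowledge, new. None of them relies on an outside result.

Section~\ref{sec-related} discusses earlier work, and Section~\ref{sec-model} sets up the model and the stoppers. Section~\ref{sec-rank} treats ranking and Section~\ref{sec-ads} treats the auction. The complete proofs are in the Appendix.

\section{Related Work}
\label{sec-related}

The ratio rule for ads appears in Balakrishnan and Kambhampati~\cite{BK08}, Aggarwal \emph{et al.}~\cite{AFMP08}, and Kempe and Mahdian~\cite{KM08}. The proofs in~\cite{AFMP08,BK11} exchange adjacent ads. The papers~\cite{AFMP08,KM08} also select ads for a limited number of slots, a problem that neither~\cite{BK11} nor this paper addresses.

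Proving an index rule by showing that it attains an expected maximum is an established method. Kleinberg, Waggoner and Weyl~\cite{KWW16}, building on Weber~\cite{Weber92}, prove Weitzman's search rule in this way. They also use the method to relate a Dutch auction with inspection costs to one without them. Closest to our first proof is Lemma 4.1 of Agrawal, Sethuraman and Zhang~\cite{ASZ20}. For independent variables that each take the value zero or one positive value, they observe that inspecting in decreasing order of that value attains the expected maximum. Our proof of Theorem~\ref{thm-rank} is this observation, with CE as the value and with negative values allowed.

When click probabilities factor into an ad term and a position term, the generalized second price auction has an equilibrium with the VCG outcome. This is due to Edelman \emph{et al.}~\cite{EOS07}, Varian~\cite{Varian07}, and Aggarwal \emph{et al.}~\cite{AGM06}. Those results do not apply directly here, since the attention reaching a position depends on the ads above it. Equilibria under such externalities are studied by Giotis and Karlin~\cite{GK08}, Deng and Yu~\cite{DY09}, Gomes \emph{et al.}~\cite{GIM09}, Roughgarden and Tardos~\cite{RT12}, and Farina and Gatti~\cite{FG16}. Our point of comparison for the equilibrium theorem is the proof in~\cite{BK11}, the only one we know. The last step of our bound is Vickrey's argument for truthful bidding~\cite{Vickrey61}.

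\section{Click Model}
\label{sec-model}

All the entities $1,\dots,N$ are displayed in some order, and the user starts at the top. On viewing entity $i$, the user clicks it with probability $c_i$, abandons the list with probability $\gamma_i$, and otherwise moves to the next entity. Both clicking and abandoning end the scan. Put
\[
\mu_i=c_i+\gamma_i\le 1,\qquad w_i=c_i/\mu_i .
\]
(If $\mu_i=0$, give $w_i$ any value. The identity $c_i=w_i\mu_i$ still holds.) The probability of a click on $i$ is
\[
P_c(i)=c_i\prod_{j\text{ above }i}(1-\mu_j).
\]

Let $S$ be a random set containing each entity $i$ independently with probability $\mu_i$. Its members are the \emph{stoppers}, and its highest ranked member is the \emph{first stopper}. Entity $i$ is the first stopper when it lies in $S$ and nothing above it does. Hence, for every ranking,
\begin{equation}
P_c(i)=w_i\Pr[\,i\text{ is the first stopper}\,].
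\label{eq-first}
\end{equation}

\section{Optimal Ranking}
\label{sec-rank}

A click on entity $i$ yields a utility $U_i$, which may be any real number. The problem is to choose a ranking that maximizes
\[
E(U)=\sum_{i=1}^N U_iP_c(i).
\]

\begin{thm}
\label{thm-rank}
Every ranking in nonincreasing order of
\[
\CE_i=w_iU_i=\frac{U_ic_i}{c_i+\gamma_i}
\]
maximizes $E(U)$.
\end{thm}

\noindent\emph{Proof Sketch:} $E(U)$ is the expected CE of the first stopper, and sorting makes the first stopper the best one. See Appendix~\ref{app-rank}. $\Box$

\section{Applying CE Ranking to Ad Placement}
\label{sec-ads}

The entities are now ads. Advertiser $i$ has a value $v_i\ge0$ per click and submits a bid $b_i\ge0$. We assume $c_i>0$, since the prices below divide by $c_i$. We write
\[
r_i=w_iv_i,\qquad s_i=w_ib_i,
\]
and call $s_i$ the \emph{score} of $i$.

\subsection{Pricing and Equilibrium}

The CE mechanism of~\cite{BK11} lists the ads by nonincreasing score. We break ties in favor of the smaller index. Let $t_i$ be the score directly below ad $i$, with $t_i=0$ for the last ad. The price per click is $p_i=t_i/w_i$. The numbers $w_ip_i=t_i$ are nonincreasing down the list, so the list is also a CE ranking for the utilities $p_i$. By~\eqref{eq-first}, the expected profit of advertiser $i$ is
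\begin{equation}
P_c(i)(v_i-p_i)=\Pr[\,i\text{ is the first stopper}\,]\,(r_i-t_i).
\label{eq-profit}
\end{equation}

\begin{thm}[Nash Equilibrium]
\label{thm-nash}
Index the advertisers so that $r_1\ge\dots\ge r_N$, with ties in score going to the smaller index. Let
\begin{equation}
b_i=\frac{\mu_i}{c_i}\left[v_ic_i+(1-\mu_i)\frac{b_{i+1}c_{i+1}}{\mu_{i+1}}\right],
\label{eq-bids}
\end{equation}
where the second term is omitted for $i=N$. Then the ranking is $1,\dots,N$, and:
\begin{enumerate}
\item[(a)] No advertiser gains by moving to another position and paying the price it would be charged there. In particular, the bids form a pure Nash equilibrium.
\item[(b)] The ranking maximizes the social value $\sum_i v_iP_c(i)$. With the prices $p_i$ held fixed, it also maximizes the search engine's revenue $\sum_i p_iP_c(i)$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof Sketch:} The score $s_k$ is the expected largest $r_j$ among stoppers $j\ge k$. So in any position, $i$ pays at least the expected value of the best stopper it displaces. In its own position it pays exactly that, and displaces only stoppers that are no better than itself. See Appendix~\ref{app-nash}. $\Box$

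\medskip
Two remarks clarify the statement. Neither is used in the proofs.

\begin{remark}
\normalfont
Part (a) is the property called envy freeness in~\cite[Appendix A-3]{BK11}. A stronger notion, as in~\cite{EOS07}, lets an advertiser take a higher position at its current occupant's price. The bids~\eqref{eq-bids} need not satisfy that notion. For $\gamma=(0,0)$, $c=(\frac12,\frac14)$ and $v=(2,1)$, the top ad pays $\frac14$ per click. The second ad earns $\frac18$, but would earn $\frac3{16}$ on top at that price.
\end{remark}

\begin{remark}
\normalfont
The tie order, which~\cite{BK11} uses implicitly, cannot be dropped. For $\gamma=(0,0)$, $c=(\frac12,1)$ and $v=(1,1)$, both bids equal $1$. If the second ad won the tie, it would earn $0$, whereas bidding zero would earn it $\frac12$.
\end{remark}

\subsection{Comparison with the VCG Mechanism}

The VCG mechanism~\cite{Vickrey61,Clarke71,Groves73} treats bids as values and chooses a ranking of maximum total value. By Theorem~\ref{thm-rank} we may take this to be the ranking by score, with ties broken as above. Each advertiser is charged the amount by which its presence lowers the expected total value of the others.

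\begin{thm}[Search Engine Revenue Dominance]
\label{thm-dom}
For every vector of nonnegative bids, each advertiser's expected payment under the CE mechanism is at least its expected payment under VCG.
\end{thm}

\begin{thm}[Equilibrium Revenue Equivalence]
\label{thm-equiv}
At the equilibrium of Theorem~\ref{thm-nash}, each advertiser's expected payment equals its expected payment under VCG with truthful bids.
\end{thm}

\noindent\emph{Proof Sketch:} When $i$ is the first stopper, VCG charges it the best score among the stoppers below it, while the CE mechanism charges the best score among all ads below it. See Appendix~\ref{app-vcg} for both proofs. $\Box$

\section{Conclusion and Future Work}

Drawing the stoppers in advance reduces CE ranking to choosing the best member of a set, and the CE equilibrium to a second price auction within that set. The proofs depend on the distribution of the set being the same for all rankings. This fails when slots are scarce or when the user's patience depends on position. It would be interesting to know whether a similar description simplifies the analysis of those models.

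\section*{APPENDIX}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\renewcommand{\theequation}{A-\arabic{equation}}

\subsection{Proof of Theorem~\ref{thm-rank}}
\label{app-rank}

\begin{proof}
By~\eqref{eq-first}, $E(U)=\sum_i \CE_i\Pr[\,i\text{ is the first stopper}\,]$, which is the expected CE of the first stopper, counting $0$ when $S$ is empty. The distribution of $S$ does not depend on the ranking. For every nonempty $S$, a ranking sorted by CE makes the first stopper a member of $S$ with the largest CE, and no ranking can do better.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-nash}}
\label{app-nash}

\begin{proof}
For a set $T$ of ads, let $M(T)$ be the largest $r_j$ with $j\in S\cap T$, or $0$ if there is none. Let $T_k=\{k,\dots,N\}$, with $T_{N+1}=\emptyset$ and $s_{N+1}=0$.

\medskip\noindent\textbf{Step 1: Scores are expected maxima.}
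Multiplying~\eqref{eq-bids} by $w_i$ gives $s_i=\mu_ir_i+(1-\mu_i)s_{i+1}$. Conditioning on whether $i\in S$ shows that $\Ex M(T_i)$ satisfies the same recursion, and it also vanishes at $N+1$. Thus
\begin{equation}
s_k=\Ex M(T_k)\qquad(1\le k\le N+1).
\label{eq-max}
\end{equation}
The sets $T_k$ shrink, so the scores are nonincreasing and the ranking is $1,\dots,N$. It is sorted both by $w_iv_i=r_i$ and by $w_ip_i=s_{i+1}$, so Theorem~\ref{thm-rank} gives (b).

\medskip\noindent\textbf{Step 2: One bound for every position.}
Put advertiser $i$ in any position, with the set $A$ of ads above it and the set $B$ below it. Let $k$ be the least index in $B$, or $N+1$ if $B$ is empty. The score directly below $i$ is $s_k$. Since $B\subseteq T_k$, \eqref{eq-max} gives $s_k\ge\Ex M(B)$.

Let $I$ be the indicator that $A$ contains no stopper, and let $Y=M(A\cup B)$. Then $I$ is independent of $M(B)$, and $M(B)=Y$ whenever $I=1$. By~\eqref{eq-profit}, the profit of $i$ is
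\[
\mu_i\,\Ex[I]\,(r_i-s_k)
\;\le\;\mu_i\,\Ex\big[I\,(r_i-M(B))\big]
\;=\;\mu_i\,\Ex\big[I\,(r_i-Y)\big]
\;\le\;\mu_i\,\Ex\big[\max(r_i-Y,0)\big].
\]
The right side does not depend on the position, since $A\cup B$ is the set of all other ads.

In the position given by~\eqref{eq-bids}, both inequalities are equalities. The first is an equality because $B=T_{i+1}$. For the second, $A=\{1,\dots,i-1\}$, so $Y\le r_i$ when $I=1$ and $Y\ge r_i$ when $I=0$. Hence this position maximizes the profit of $i$, which is (a).
\end{proof}

\subsection{Proof of Theorems~\ref{thm-dom} and~\ref{thm-equiv}}
\label{app-vcg}

\begin{proof}
Given any bids, number the ads in ranked order and put $s_{N+1}=0$. Define $M_s$ as $M$ was defined, with the scores $s_j$ in place of the $r_j$. Fix $i$, let $F$ be the event that $i$ is the first stopper, and let $Y$ be the value of $M_s$ on the set of all other ads.

By~\eqref{eq-first}, total bid value is computed by crediting the first stopper with its score. Without $i$, the other ads therefore receive $Y$. With $i$ present, they receive $0$ on $F$ and $Y$ otherwise. On $F$ we have $Y=M_s(T_{i+1})$, and $M_s(T_{i+1})$ is independent of $F$. So the expected payments of $i$ are
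\[
\text{VCG:}\quad \Pr[F]\;\Ex M_s(T_{i+1}),
\qquad\qquad
\text{CE:}\quad P_c(i)\,p_i=\Pr[F]\;s_{i+1}.
\]
Since $M_s(T_{i+1})\le s_{i+1}$, Theorem~\ref{thm-dom} follows.

With truthful bids, VCG uses the ranking of Theorem~\ref{thm-nash} and $M_s=M$, so it charges $\Pr[F]\,\Ex M(T_{i+1})$. By~\eqref{eq-max}, this is the CE payment at the bids~\eqref{eq-bids}, which proves Theorem~\ref{thm-equiv}.
\end{proof}

\end{document}
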